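\documentclass[a4paper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Multivariable Bounded Extremum Seeking Beyond Averaging: Phase Locking, Hessian-Independent Descent, and the Role of a Common Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze multivariable extremum seeking with bounded update rates outside the regime where averaging applies. The map is static with a Lipschitz gradient, and the probing frequencies are distinct. When all channels share one phase gain, the output locks onto the probing signals wherever the gradient is large, and it falls at a rate whose upper and lower bounds depend only on the tuning. With close, rationally independent and sufficiently high frequencies, the decay rate of the output can be assigned to any relative accuracy, in the region where the rate bounds permit it with a stated margin. This requires no Hessian estimate and no condition on the Hessian coupling. We also prove that a common gain makes the scheme globally ultimately bounded on strongly convex maps, for every frequency, amplitude and gain. If such a map is $C^2$ and the frequency is high, one bounded solution attracts all solutions exponentially. The common gain cannot be dropped: for any two different gain values, we construct a dimension, distinct but resonant frequency ratios, and a strongly convex quadratic map on which an open set of solutions diverges, however high the frequency is.
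\end{abstract}

\section{Introduction}
Extremum seeking (ES) optimizes an unknown map from measurements of its value. In the bounded ES scheme of Scheinker and Krsti\'c \cite{SK}, the measurement enters only the phases of the probing signals, so each parameter respects a known rate limit. The scheme is usually explained by averaging: on a compact set and at high frequency, its solutions are close to those of a gradient flow \cite{SK,Durr}. This explanation leaves two difficulties. The required frequency depends on the unknown map and on the initial condition, and the predicted convergence rate depends on the unknown Hessian.

Several works address the first difficulty. Explicit frequency bounds for quadratic maps of one or two variables are derived in \cite{ZF,MMF}, using prior information about the map. The global averaging theorem of \cite{AP} requires vector fields that are globally Lipschitz outside a ball. Bounded ES violates this condition when the gradient is unbounded, and quadratic maps are treated in \cite{AP} by a law with unbounded update rates. Periodic solutions of scalar ES are studied without averaging in \cite{KK}.

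The second difficulty motivates Newton-based ES \cite{Moase,GKN}. Karimi, Mojiri, Ghadiri-Modarres and Mohammadpour \cite{Karimi} recently combined it with bounded ES by using an inverse Hessian estimate to give each channel its own phase gain. Their results are local, and their Newton result assumes weak Hessian coupling. A different way to prescribe a rate comes from sliding-mode ES \cite{DO}, where a periodic switching function forces the output along a ramp. A recent multivariable version cycles through the coordinates and converges globally for bounded Hessians, under tuning conditions \cite{Cyclic}. With one parameter, bounded ES is a smooth relative of this idea and reduces to Adler's equation for phase locking \cite{Adler}. With several parameters, the probing signals compete for one output and can cancel each other, so the scalar argument does not apply.

This paper makes three contributions, all for static maps with a Lipschitz gradient. First, we show that bounded ES with a common phase gain $\mu$ already has a Hessian-independent rate where the gradient is large: the output falls at a rate essentially between $\omega_{\min}/\mu$ and $\omega_{\max}/\mu$ (Theorem~\ref{th:lock}). A narrow band of high frequencies therefore assigns a linear or exponential decay of the output, wherever the rate limits allow it with a margin (Theorem~\ref{th:assign} and Corollary~\ref{co:exp}). Second, we prove a descent inequality that holds above a gradient threshold for every tuning with a common gain (Theorem~\ref{th:global}). On strongly convex maps it gives global ultimate boundedness with no condition on the frequency. For $C^2$ strongly convex maps and a common gain, it also makes the local convergence theorem of \cite{Karimi} for bounded ES global (Theorem~\ref{th:periodic}). Third, we show that any two different gain values, however close, produce divergence on a suitable quadratic map with suitable frequency ratios (Theorem~\ref{th:div}). Averaging cannot detect this dichotomy, since the averaged system is globally exponentially stable in both cases.

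Section~\ref{sec:lock} recalls the scheme and treats phase locking and rate assignment. Section~\ref{sec:global} contains the global stability analysis. Section~\ref{sec:unequal} treats unequal gains, Section~\ref{sec:ex} gives two explicit examples, and Section~\ref{sec:con} concludes.

\subsection{Notation and definitions}
The Euclidean norm is $\|\cdot\|$, the Lebesgue measure of $E\subset\R$ is $|E|$, and $\ii$ is the imaginary unit. Sines and cosines of vectors are taken entrywise. Along a solution we write $J(t)$ for $J(\theta(t))$, and likewise for other functions of the state.

We use two classical facts about a sum $p(\tau)=\sum_{k=1}^{N}c_ke^{\ii\xi_k\tau}$ with complex $c_k$ and real $\xi_k$, on a compact interval $I$.
\begin{enumerate}
\item \emph{Zero count} \cite[Part III, Problem 206.2]{PS}. If $p\not\equiv0$ and all $|\xi_k|\le w$, then $p$ has at most $N-1+w|I|/\pi$ zeros in $I$.
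\item \emph{Tur\'an--Nazarov inequality} \cite{Naz}. There is an absolute constant $A_0\ge1$ such that, for every measurable $E\subset I$ with $|E|>0$,
\begin{equation}\label{eq:TN}
\sup_I|p|\le\left(A_0|I|/|E|\right)^{N-1}\sup_E|p|.
\end{equation}
\end{enumerate}

\section{Bounded Extremum Seeking with a Common Phase Gain}\label{sec:lock}
\subsection{The Existing Method and Its Phase Equation}
To minimize $J:\R^n\to\R$, the scheme of \cite{SK}, written with sines as in \cite{Karimi}, uses
\begin{equation}\label{eq:es}
\dot\theta_k=v_k\sin\big(\omega_kt+\mu_kJ(\theta)\big),\qquad v_k=\sqrt{\alpha_k\omega_k},\qquad \omega_k=\nu_k\omega,\qquad k=1,\dots,n.
\end{equation}
Here $\alpha_k,\mu_k,\omega>0$ and $0<\nu_1<\dots<\nu_n$. The ratios $\nu=(\nu_1,\dots,\nu_n)$ need not be rational or nonresonant. We call $\mu_k$ the \emph{phase gains}, and we put $K_1=\diag(v_k)$, $v_{\max}=\max_kv_k$ and $v_{\min}=\min_kv_k$.

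\begin{assumption}\label{as:L}
The map $J$ is differentiable, and $\nabla J$ is Lipschitz on $\R^n$ with constant $L>0$.
\end{assumption}

Solutions of \eqref{eq:es} are then unique and exist for all $t\in\R$. In this section and the next, Assumption~\ref{as:L} holds and the gain is common: $\mu_1=\dots=\mu_n=\mu$. Define the probing amplitude, the normalized curvature and the normalized gradient by
\begin{equation}\label{eq:defs}
a=\frac{v_{\max}}{\omega},\qquad \ell=\mu La^2,\qquad b=\frac{\mu}{\omega}K_1\nabla J(\theta).
\end{equation}
Let $\tau=\omega t$, $x=\omega K_1^{-1}\theta$ and $\phi=\mu J$, and let a prime denote $d/d\tau$. Then
\begin{equation}\label{eq:norm}
x_k'=\sin(\nu_k\tau+\phi),\qquad \phi'=\sum_{k}b_k\sin(\nu_k\tau+\phi).
\end{equation}
The vector $b$ is the gradient of $\phi$ with respect to $x$, and it is $\ell$-Lipschitz in $x$. On a window $[s,s+T]$ of normalized time we have $\|b(\tau)-b(s)\|\le\sqrt n\,\ell T$, and therefore
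\begin{equation}\label{eq:frozen}
\big|\phi'-\im(q_se^{\ii\phi})\big|\le n\ell T,\qquad\text{where}\quad q_s(\tau)=\sum_kb_k(s)e^{\ii\nu_k\tau}.
\end{equation}
Averaging describes the case $\|b\|\ll1$. On a strongly convex map, this is a bounded region for every tuning.

\subsection{Phase Locking}
The following theorem describes the opposite case.

\begin{theorem}\label{th:lock}
Consider \eqref{eq:es} under Assumption~\ref{as:L}, with a common gain. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $\nu$, with the following property. If $\|b\|\ge C_\varepsilon(1+\ell)^n$ along a solution on $[t_1,t_2]$, then
\begin{equation}\label{eq:lock}
(1-\varepsilon)\frac{\omega_1}{\mu}(t_2-t_1)-\frac{7\pi n}{\mu}\;\le\;J(t_1)-J(t_2)\;\le\;(1+\varepsilon)\frac{\omega_n}{\mu}(t_2-t_1)+\frac{7\pi n}{\mu}.
\end{equation}
\end{theorem}

Neither $\omega_1/\mu$ nor $\omega_n/\mu$ can be improved. If $J$ is a linear function of $\theta_k$ alone with $|b_k|>\nu_k$, then $\nu_k\tau+\phi$ converges, and the asymptotic rate is exactly $\omega_k/\mu$.

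The proof shows that $\phi$ follows $-\arg q_s$, and bounds the motion of this argument as in the classical theory of mean motion \cite{JT}. The next lemma controls the phase slips that occur where $q_s$ nearly vanishes. Put $\nu_c=(\nu_1+\nu_n)/2$ and $w=(\nu_n-\nu_1)/2$.

\begin{lemma}\label{le:lock}
Let $\eta\in(0,1]$, $\lambda\ge\nu_c+n\ell T+1$ and $E=\{\tau\in[s,s+T]:|q_s(\tau)|\le5\lambda/\eta\}$. For all $\tau\in[s,s+T]$,
\begin{equation}\label{eq:lemlock}
|\phi(\tau)-\phi(s)+\nu_c(\tau-s)|\le(1+\eta)w(\tau-s)+6\pi n+3\lambda|E|.
\end{equation}
\end{lemma}
\begin{proof}
A smooth planar curve has zero area. We can therefore choose $\zeta\in\mathbb C$ with $|\zeta|\le1$ such that $p(\tau)=q_s(\tau)e^{-\ii\nu_c\tau}+\zeta$ has no zero on the window. Write $p=|p|e^{\ii\vartheta}$ with $\vartheta$ smooth, and set $\Psi=\phi+\nu_c\tau$ and $\chi=\Psi+\vartheta$. By \eqref{eq:frozen},
\begin{equation}\label{eq:Psi}
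\big|\Psi'-|p|\sin\chi\big|\le\lambda.
\end{equation}

For $c\in[0,\pi)$, the times at which $\vartheta\equiv c\pmod\pi$ are the zeros of $\im(pe^{-\ii c})$. This function is a sum of at most $2n+1$ exponentials with frequencies in $[-w,w]$, and it vanishes identically for at most one $c$. The total variation of $\vartheta$ is the integral over $c$ of the number of these zeros. The zero count gives
\begin{equation}\label{eq:TV}
\int_s^\tau|\vartheta'|\le2\pi n+w(\tau-s).
\end{equation}

In each period, the set $\{\chi:\sin\chi\le-\eta/4\}$ has length at least $\pi(1-\eta/4)$, and $(2+\eta)(1-\eta/4)>2$. Hence there is a continuous $2\pi$-periodic function $W$ of mean one that vanishes outside this set and satisfies $0\le W\le2+\eta$. The function $U(\chi)=\int_0^\chi(W-1)$ is periodic with $dU/d\chi\ge-1$, so its oscillation is at most $2\pi$. We have
\[
\big(\Psi+U(\chi)\big)'=W(\chi)\Psi'+(W(\chi)-1)\vartheta'.
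\]
By \eqref{eq:Psi}, the first term is at most $W(\chi)(\lambda-\eta|p|/4)$. This is nonpositive outside $E$ and at most $3\lambda$ on $E$. The second term is at most $(1+\eta)|\vartheta'|$. Integration and \eqref{eq:TV} bound $\Psi(\tau)-\Psi(s)$ from above by the right side of \eqref{eq:lemlock}. The same argument with $W(-\chi)$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lock}]
Since the frequencies are distinct, the mean of $|q_s|^2$ over a window of length $T$ is $\|b(s)\|^2(1+O(1/T))$, with a constant depending only on $\nu$. Fix $T\ge14\pi n/(\varepsilon\nu_1)$ so large that $\sup|q_s|\ge\|b(s)\|/2$ on every such window. Take $\eta=\varepsilon\nu_1/(2\nu_n)$ and $\lambda=\nu_c+n\ell T+1$ in Lemma~\ref{le:lock}.

If $|E|\ge1/\lambda$, then \eqref{eq:TN} gives $\|b(s)\|\le10(A_0T)^{n-1}\lambda^n/\eta$. For a suitable $C_\varepsilon$, the condition $\|b(s)\|\ge C_\varepsilon(1+\ell)^n$ excludes this. It therefore implies
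\begin{equation}\label{eq:large}
|\phi(\tau)-\phi(s)+\nu_c(\tau-s)|\le\Big(w+\frac{\varepsilon\nu_1}{2}\Big)(\tau-s)+7\pi n,\qquad \tau\in[s,s+T].
\end{equation}
At $\tau=s+T$ the right side is at most $(w+\varepsilon\nu_1)T$. Split $[\omega t_1,\omega t_2]$ into full windows and one remainder, and add the estimates. Since $\nu_c-w=\nu_1$ and $\nu_c+w=\nu_n$, we obtain \eqref{eq:lock}.
\end{proof}

\subsection{Rate Assignment without Hessian Estimation}
Theorem~\ref{th:lock} suggests placing the frequencies in a narrow band and choosing $\mu$ proportional to $\omega$. In the next theorem the rate limits $v_k$ are prescribed and do not grow with $\omega$.

\begin{theorem}\label{th:assign}
There is an absolute constant $A$ with the following property. Let the limits $v_k>0$, a rate $r>0$ and a tolerance $\varepsilon\in(0,1)$ be given. Choose rationally independent $\nu_k\in[1,1+\varepsilon/3]$ and the common gain $\mu=\omega/r$. There is $C_*$, depending only on $\varepsilon$ and $\nu$, such that under Assumption~\ref{as:L} and for all $\omega\ge C_*Lv_{\max}^2/r$, every solution of \eqref{eq:es} satisfies
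\begin{equation}\label{eq:assign}
\big|J(t_2)-J(t_1)+r(t_2-t_1)\big|\le\varepsilon r(t_2-t_1)+\frac{C_*r}{\omega}
\end{equation}
on every interval $[t_1,t_2]$ on which $\|K_1\nabla J\|\ge Ar/\varepsilon$.
\end{theorem}

Some condition on the gradient is necessary. Every law with $|\dot\theta_k|\le v_k$, even one that knows $J$, has $|\dot J|\le\sqrt n\,\|K_1\nabla J\|$. The condition in the theorem exceeds this physical requirement by a factor that does not involve the map.

\begin{proof}
We first recall a standard small-ball estimate. Let $u\in\R^n$ be a unit vector, and let $\xi_k$ be independent uniform angles. Then, with an absolute constant $A_1$,
\begin{equation}\label{eq:ball}
\Pr\Big(\Big|\sum_ku_ke^{\ii\xi_k}\Big|\le h\Big)\le A_1h\qquad\text{for all }h>0.
\end{equation}
If some $|u_k|\ge1/2$, condition on the other angles. The sum is then uniform on a circle of radius at least $1/2$, and the probability is at most $2h$. Otherwise, omit the zero entries of $u$. The real part of the sum has characteristic function $\prod_k\mathcal J_0(u_kz)$, where the Bessel function $\mathcal J_0$ satisfies $|\mathcal J_0(z)|\le(1+cz^2)^{-1/4}$ for an absolute $c>0$. H\"older's inequality with exponents $u_k^{-2}\ge4$ gives
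\[
\int_\R\prod_k|\mathcal J_0(u_kz)|\,dz\le\sup_{p\ge4}\sqrt p\int_\R|\mathcal J_0|^p\le\sup_{p\ge4}\int_\R\frac{\sqrt p\,dz}{1+cpz^2/4}=\frac{2\pi}{\sqrt c}.
\]
So the real part has a density bounded by an absolute constant, and \eqref{eq:ball} follows.

Set $A=1620A_1$ and $h=15\varepsilon/A$. Majorize the indicator of $[0,h]$ by a continuous function with values in $[0,1]$ that vanishes beyond $2h$. Its compositions with $|\sum_ku_ke^{\ii\xi_k}|$, for $\|u\|=1$, form a compact family of continuous functions on the torus. By Weyl's equidistribution theorem, their time averages along $\xi=\nu\tau$ converge to their means, uniformly in $u$ and in the starting time. We can thus fix $T\ge24\pi n/\varepsilon$ such that, for all $s$ and all unit vectors $u$,
\[
\Big|\Big\{\tau\in[s,s+T]:\Big|\sum_ku_ke^{\ii\nu_k\tau}\Big|\le h\Big\}\Big|\le3A_1hT.
\]

Let $C_*=2nT$. Then $b=K_1\nabla J/r$ and $\ell=Lv_{\max}^2/(r\omega)\le1/(2nT)$, so Lemma~\ref{le:lock} applies with $\eta=1$ and $\lambda=3$. If $\|b(s)\|\ge A/\varepsilon$, then $3\lambda|E|\le27A_1hT=\varepsilon T/4$. Also $6\pi n\le\varepsilon T/4$ and $|\nu_c-1|+2w\le\varepsilon/2$. Hence
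\[
|\phi(\tau)-\phi(s)+(\tau-s)|\le\frac\varepsilon2(\tau-s)+\frac\varepsilon2T,\qquad\tau\in[s,s+T].
\]
Adding over windows and dividing by $\mu$ gives \eqref{eq:assign}.
\end{proof}

Other decay laws are obtained by shaping the measurement. Write $J^*=\inf J$.

\begin{corollary}\label{co:exp}
In the setting of Theorem~\ref{th:assign}, let a number $J_0<J^*$ be known, and use $\ln(J-J_0)$ in place of $J$ in \eqref{eq:es}. If $\omega\ge3C_*Lv_{\max}^2/(r(J^*-J_0))$, then
\[
\Big|\ln\frac{J(t_2)-J_0}{J(t_1)-J_0}+r(t_2-t_1)\Big|\le\varepsilon r(t_2-t_1)+\frac{C_*r}{\omega}
\]
on every interval on which $\|K_1\nabla J\|\ge(Ar/\varepsilon)(J-J_0)$.
\end{corollary}
\begin{proof}
Assumption~\ref{as:L} implies $\|\nabla J\|^2\le2L(J-J^*)$. The locally Lipschitz field $\nabla J/(J-J_0)$ therefore has derivative of norm at most $3L/(J^*-J_0)$ almost everywhere. Apply Theorem~\ref{th:assign} to $\ln(J-J_0)$.
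\end{proof}

If $J$ is $m$-strongly convex, then $\|\nabla J\|^2\ge2m(J-J^*)$, and the gradient condition holds whenever
\[
J^*-J_0\le J-J^*\le\frac m2\Big(\frac{\varepsilon v_{\min}}{Ar}\Big)^2.
\]
Throughout this range $J-J_0$ decays exponentially at the assigned rate, within the tolerance, whatever the Hessian coupling.

\section{Global Stability Analysis}\label{sec:global}
Averaging gives descent when $\|b\|$ is small, and phase locking gives descent when $\|b\|$ is large. A solution must also cross the region between them, where neither approximation holds and resonances could stop it. We first record the estimate for small gradients and then close this gap.

\subsection{Small Gradients}
\begin{lemma}\label{le:small}
There is $M\ge1$, depending only on $\nu$, with the following property. If $\beta=\|b(s)\|$ satisfies $M^2\ell\le\beta\le M^{-2}$, then $\beta/2\le\|b\|\le2\beta$ and $|\phi-\phi(s)|\le M^2\beta$ on $[s,s+M/\beta]$, and
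\[
\phi(s+M/\beta)-\phi(s)\le-\frac{M\beta}{4\nu_n}.
\]
\end{lemma}
\begin{proof}
The constants in $O(\cdot)$ depend only on $\nu$. Put $T=M/\beta$ and $\psi_k=\nu_k\tau+\phi$. We use the change of variables $\tilde x_k=x_k+\nu_k^{-1}\cos\psi_k$ from \cite{Karimi}. It gives
\begin{equation}\label{eq:tilde}
\tilde x_k'=-\nu_k^{-1}\sum_jb_j\sin\psi_k\sin\psi_j.
\end{equation}
As long as $\|b\|\le2\beta$ within the window, \eqref{eq:tilde} yields $\|x-x(s)\|=O(M)$. Hence $\|b-b(s)\|=O(M\ell)=O(\beta/M)$. For large $M$ this is at most $\beta/2$, so these bounds persist on the whole window. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\phi-\phi(s)=b(s)^T(x-x(s))+O(M^2\ell)=O(M\beta).
\end{equation}

Freezing $b$ and $\phi$ at time $s$ changes the right side of \eqref{eq:tilde} by $O(\beta/M+M\beta^2)=O(1/T)$. With $\phi$ frozen, the integral of $\sin\psi_k\sin\psi_j$ over the window is $T/2+O(1)$ if $j=k$, and $O(1)$ otherwise. Thus
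\[
x_k(s+T)-x_k(s)=-\frac{Tb_k(s)}{2\nu_k}+O(1).
\]
Now \eqref{eq:taylor} gives $\phi(s+T)-\phi(s)\le-M\beta/(2\nu_n)+O(\beta)$. All claims follow for large $M$.
\end{proof}

\subsection{Intermediate Gradients}
With a common gain, the phase equation is driven by one signal that has only positive frequencies. The next lemma shows that such a signal, of any size, can sustain a nonconstant periodic phase only with the help of a positive bias. Its proof uses the classical regularizing factor of the Riemann--Hilbert problem \cite{Gakhov} as a multiplier.

\begin{lemma}\label{le:hardy}
Let $q$ be a $P$-periodic trigonometric polynomial with only positive frequencies, and let $\lambda\in\R$. Suppose that
\begin{equation}\label{eq:bias}
\psi'=\im(qe^{\ii\psi})+\lambda
\end{equation}
has a $P$-periodic solution $\psi:\R\to\R$. Then $\lambda\ge0$, and there is $u_*\in\R$ such that
\begin{equation}\label{eq:hardy}
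\int_\R\sin^2\Big(\frac{\psi(u_*+h)-\psi(u_*)}{2}\Big)\frac{dh}{h^2}\le\pi\lambda.
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi$ is smooth. By harmonic conjugation, there is a smooth real $P$-periodic function $f$ such that $f+\ii\psi/2$ has no negative frequencies. Then $F=e^{f+\ii\psi/2}$ has none either, say $F(u)=\sum_{\xi\ge0}F_\xi e^{\ii\xi u}$. Multiplying \eqref{eq:bias} by $|F|^2$ gives
\[
2\im(\bar FF')=\im(qF^2)+\lambda|F|^2.
\]
Let $\langle\cdot\rangle$ denote the mean over a period. The product $qF^2$ has only positive frequencies, so its mean is zero. Therefore $2\sum_\xi\xi|F_\xi|^2=\lambda\langle|F|^2\rangle$. Since $\int_\R|e^{\ii\xi h}-1|^2h^{-2}dh=2\pi|\xi|$, Parseval's identity turns this into
\[
\int_\R\big\langle|F(\cdot+h)-F|^2\big\rangle\frac{dh}{h^2}=\pi\lambda\langle|F|^2\rangle.
\]
The distance from $F(u)$ to the line through $0$ and $F(u+h)$ equals $|F(u)|\,|\sin((\psi(u+h)-\psi(u))/2)|$, and it is at most $|F(u+h)-F(u)|$. So the average of the left side of \eqref{eq:hardy} over $u_*$, with the positive weight $|F(u_*)|^2$, is at most $\pi\lambda$. Both claims follow.
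\end{proof}

The bound \eqref{eq:hardy} does not depend on $P$. This allows us to treat irrational frequency ratios as well.

\begin{lemma}\label{le:mid}
Let $0<\beta_0<\beta_1$. There are $P>0$ and $\ell_0\in(0,1]$, depending only on $\beta_0$, $\beta_1$ and $\nu$, with the following property. If $\ell\le\ell_0$ and $\beta_0\le\|b(s)\|\le\beta_1$, then $\|b\|\ge\beta_0/2$ on $[s,s+P]$ and
\[
\phi(s+P)-\phi(s)\le-2\pi.
\]
\end{lemma}
\begin{proof}
\emph{Choice of constants.} Let $\nu_0$ be the smallest of $\nu_1$ and the gaps $\nu_{k+1}-\nu_k$. Consider frequencies with $|\tilde\nu_k-\nu_k|\le\nu_0/4$ and arbitrary phases $c_k$. On any interval of length $T_0$, a primitive $Q$ of $\sum_kb_k(s)\sin(\tilde\nu_ku+c_k)$ has variance
\[
\frac12\sum_k\frac{b_k(s)^2}{\tilde\nu_k^2}+O\big(\|b(s)\|^2/T_0\big),
\]
uniformly in these choices. Since $\tilde\nu_k\le5\nu_n/4$, we can fix $T_0$, depending only on $\nu$, so that the variance is at least $\|b(s)\|^2/(4\nu_n^2)$. Then, for every $u_*$,
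\begin{equation}\label{eq:osc}
\max_{0\le h\le T_0}|Q(u_*+h)-Q(u_*)|\ge\frac{\beta_0}{2\nu_n}.
\end{equation}
Put $D=\sqrt n\beta_1+1$ and $\delta=\min\{1,\beta_0/(4\nu_n(1+DT_0))\}$. Fix $\lambda_0\in(0,\delta]$ with
\begin{equation}\label{eq:lam0}
\pi\lambda_0<\frac{\delta\sin^2(\delta/4)}{2DT_0^2}.
\end{equation}
By Dirichlet's approximation theorem, there are arbitrarily large $P$ and integers $N_k$ for which all $|\nu_kP-2\pi N_k|$ are arbitrarily small. Choose them, and then $\ell_0\le1$, so that $\tilde\nu_k=2\pi(N_k-1)/P$ is within $\nu_0/4$ of $\nu_k$, so that $\sqrt n\ell_0P\le\beta_0/2$, and so that
\[
\sqrt n\beta_1\max_k|\nu_kP-2\pi N_k|+\frac{2\pi}{P}+n\ell_0P\le\lambda_0.
\]
The lower bound on $\|b\|$ now holds.

\emph{Reduction to a periodic solution.} Define
\[
\psi_0(u)=\phi(s+u)+\frac{2\pi u}{P},\qquad q(u)=\sum_kb_k(s)e^{\ii\nu_ks}e^{\ii\tilde\nu_ku}.
\]
The function $q$ is $P$-periodic with positive frequencies. By \eqref{eq:frozen}, $\psi_0'\le\im(qe^{\ii\psi_0})+\lambda_0$ on $[0,P]$.

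Suppose that the claimed descent fails, so that $\psi_0(P)>\psi_0(0)$. Solve \eqref{eq:bias} with $\psi(0)=\psi_0(0)$. For $\lambda=\lambda_0$, comparison gives $\psi(P)>\psi(0)$. For $\lambda=-D$ we have $\psi(P)<\psi(0)$. By continuity, some $\lambda\le\lambda_0$ gives a $P$-periodic solution $\psi$. Lemma~\ref{le:hardy} shows that $\lambda\ge0$, so $|\psi'|\le D$, and it provides a point $u_*$ satisfying \eqref{eq:hardy}.

\emph{Contradiction.} Suppose that $|\psi-\psi(u_*)|\le\delta$ on $[u_*,u_*+T_0]$. Integrating \eqref{eq:bias} gives, for $0\le h\le T_0$,
\[
\Big|\int_{u_*}^{u_*+h}\im\big(q(u)e^{\ii\psi(u_*)}\big)du\Big|\le\delta+T_0(\sqrt n\beta_1\delta+\lambda_0)\le\frac{\beta_0}{4\nu_n},
\]
which contradicts \eqref{eq:osc}. So $|\psi-\psi(u_*)|$ reaches $\delta$ on this interval. Before it first does so, it lies in $[\delta/2,\delta]$ for a time of at least $\delta/(2D)$. The left side of \eqref{eq:hardy} is then at least the right side of \eqref{eq:lam0}. This contradicts $\lambda\le\lambda_0$.
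\end{proof}

\subsection{Stability for Every Tuning}
\begin{theorem}\label{th:global}
Consider \eqref{eq:es} under Assumption~\ref{as:L}, with a common gain. There are $c>0$ and $C\ge1$, depending only on $\nu$, with the following property for all $\omega,\mu,\alpha_k>0$. If $\|b\|\ge C(\ell+\ell^n)$ along a solution on $[t_1,t_2]$, then
\begin{equation}\label{eq:global}
J(t_2)-J(t_1)\le-\frac{c\,\omega}{\mu}\int_{t_1}^{t_2}\min\{1,\|b\|^2\}\,dt+\frac{C}{\mu}\min\{1,\|b(t_2)\|\}.
\end{equation}
\end{theorem}
\begin{proof}
Take $T$ and $C_{1/2}$ from the proof of Theorem~\ref{th:lock} with $\varepsilon=1/2$. Enlarge $C_{1/2}$ so that $C_{1/2}\ge1+\sqrt nT$. Then $\|b\|\ge1$ on any window of length $T$ that starts with $\|b(s)\|\ge C_{1/2}(1+\ell)^n$. Apply Lemma~\ref{le:mid} with $\beta_0=M^{-2}$ and $\beta_1=2^nC_{1/2}$. Choose $C\ge M^2$ such that $C(\ell+\ell^n)\ge C_{1/2}(1+\ell)^n$ for all $\ell\ge\ell_0$.

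Every time $s$ with $\|b(s)\|\ge C(\ell+\ell^n)$ now starts a window $[s,s_+]$ of one of three types.
\begin{enumerate}
\item If $\ell>\ell_0$ or $\|b(s)\|\ge\beta_1$, use \eqref{eq:large}.
\item If $\ell\le\ell_0$ and $\beta_0\le\|b(s)\|<\beta_1$, use Lemma~\ref{le:mid}.
\item In the remaining case, use Lemma~\ref{le:small}.
\end{enumerate}
Let $\hat\beta=\min\{1,\|b\|\}$ and $c=\min\{\nu_1/2,\,2\pi/P,\,1/(16\nu_n)\}$. Put
\[
V(\tau)=\phi(\tau)-\phi(s)+c\int_s^\tau\hat\beta^2.
\]
In all three cases $V(s_+)\le0$. Moreover, $V(\tau)=O(\hat\beta(\tau))$ on the window, with a constant depending only on $\nu$. Indeed, in the first two cases $V$ is bounded and $\hat\beta\ge\beta_0/2$. In the third, $V=O(\|b(s)\|)$ and $\hat\beta\ge\|b(s)\|/2$.

The window lengths are bounded below, so $[\omega t_1,\omega t_2]$ consists of finitely many consecutive full windows and one remainder. Adding the estimates and enlarging $C$ proves \eqref{eq:global}.
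\end{proof}

\begin{corollary}\label{co:bound}
In the setting of Theorem~\ref{th:global}, let $J^*>-\infty$ and define
\[
G=CLa\,\frac{v_{\max}}{v_{\min}}\,(1+\ell^{n-1}),\qquad \Delta=\sup\{J(\theta)-J^*:\|\nabla J(\theta)\|\le G\}.
\]
A solution starting at time $t_0$ reaches the set $\{\|\nabla J\|\le G\}$ within time $\big(\mu(J(t_0)-J^*)+C\big)/\big(c\,\omega\min\{1,\ell^2\}\big)$. From its first visit on,
\begin{equation}\label{eq:ult}
J(t)-J^*\le2\Delta+2C^2La^2.
\end{equation}
Before that visit, \eqref{eq:ult} holds with $J(t_0)-J^*$ in place of $\Delta$. If $J$ is $m$-strongly convex, then $\Delta\le G^2/(2m)$, and \eqref{eq:es} is uniformly globally ultimately bounded for every tuning with a common gain.
\end{corollary}
\begin{proof}
By \eqref{eq:defs}, $\|\nabla J\|\ge G$ implies $\|b\|\ge C(\ell+\ell^n)\ge\ell$. The time bound follows from \eqref{eq:global} and $J\ge J^*$.

Let $Y=J-J^*$ and consider a time $t$ with $\|\nabla J(t)\|>G$. Let $t_1$ be the last earlier time with $\|\nabla J\|\le G$, or $t_0$ if there is none. Since $\|b\|\le\mu a\sqrt{2LY}$, inequality \eqref{eq:global} gives
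\[
Y(t)\le Y(t_1)+Ca\sqrt{2LY(t)}\le Y(t_1)+\tfrac12Y(t)+C^2La^2.
\]
This proves both bounds on $J$. The last statement follows from $\|\nabla J\|^2\ge2mY$ and the quadratic growth of $J$.
\end{proof}

\subsection{Global Convergence to One Solution}
In the usual scaling, with $\alpha_k$ and $\mu$ fixed, one frequency threshold now serves all initial conditions.

\begin{theorem}\label{th:periodic}
Let $J$ be strongly convex and $C^2$, and let it satisfy Assumption~\ref{as:L}. Let $\theta^*$ be its minimizer and $H=\nabla^2J(\theta^*)$. Fix $\alpha_k$, $\nu_k$ and a common gain $\mu$. Put $K=\frac\mu2\diag(\alpha_k)$ and let $0<\gamma<\lambda_{\min}(KH)$. There is $\omega^*$ such that the following holds for all $\omega\ge\omega^*$.

System \eqref{eq:es} has exactly one solution $\bar\theta$ that is bounded on $\R$. It lies within $O(\omega^{-1/2})$ of $\theta^*$, and it is periodic if the $\nu_k$ are rational. Every solution satisfies $\|\theta(t)-\bar\theta(t)\|\le Be^{-\gamma(t-t_0)}$ for $t\ge t_0$. For fixed $\omega$, the constant $B$ is uniform in $t_0$ and on bounded sets of initial states.
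\end{theorem}
\begin{proof}
Here $\ell=O(1/\omega)$, while $a$ and $G$ are $O(\omega^{-1/2})$. Corollary~\ref{co:bound} gives balls $B_1\subset B_2$ centered at $\theta^*$, with radii $O(\omega^{-1/2})$, that have two properties. Every solution stays in $B_1$ after a time that is uniform on bounded sets of initial states. Every solution starting in $B_1$ stays in $B_2$.

Along a solution in $B_2$, let $g=\nabla J$, $\psi_k=\omega_kt+\mu J$ and $K_2=\diag(v_k/\omega_k)$. The variational equation is $\dot\xi=\mathcal A\xi$ with $\mathcal A=\mu K_1\cos\psi\,g^T$. Since $g=O(\omega^{-1/2})$, we have $\mathcal A=O(1)$ and $\dot\psi_k=\omega_k+O(1)$. The matrix $X_1=\mu K_2\sin\psi\,g^T$ is $O(1/\omega)$, and
\[
\dot X_1=\mathcal A+\mu K_2\sin\psi\,\sin^T\!\psi\,K_1H+o(1)
\]
as $\omega\to\infty$, uniformly over such solutions.

The entries of $\sin\psi\sin^T\!\psi-\frac12I$ are linear combinations of terms $\cos(\psi_k\pm\psi_j)$ with $\omega_k\pm\omega_j\ne0$. Each term is the derivative of $\sin(\psi_k\pm\psi_j)/(\omega_k\pm\omega_j)$, up to $O(1/\omega)$. Since $\frac\mu2K_2K_1=K$, it follows that $\mathcal A=-KH+\dot X+o(1)$ for a matrix $X=O(1/\omega)$. Thus $z=(I-X)\xi$ satisfies
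\[
\dot z=(-KH+o(1))z.
\]
The matrix $KH$ is similar to the positive definite matrix $K^{1/2}HK^{1/2}$. For large $\omega$, the variational equation therefore decays at rate $\gamma$ with a uniform constant. Integrating along segments of initial states in $B_1$, we find that any two solutions starting in $B_1$ at the same time approach each other at rate $\gamma$.

The solutions with $\theta(-j)=\theta^*$, $j=1,2,\dots$, remain in $B_2$. A subsequence converges to a solution $\bar\theta$ that is bounded on $\R$. By the uniform entry time, every solution bounded on $\R$ lies in $B_1$ at all times. The contraction estimate then gives uniqueness and the attraction of all solutions. For rational $\nu_k$, the shift of $\bar\theta$ by a common period is again a bounded solution, so it equals $\bar\theta$.
\end{proof}

\section{Bounded Extremum Seeking with Unequal Phase Gains}\label{sec:unequal}
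For arbitrary positive gains and $J=\frac12\theta^TH\theta$ with $H$ positive definite, the averaged system is $\dot\theta=-\frac12\diag(\alpha_k\mu_k)H\theta$. It is globally exponentially stable. The original system can behave in the opposite way.

\begin{theorem}\label{th:div}
Let $0<\mu_-<\mu_+$ and $\rho=3/(4\mu_+)$. There are a dimension $n$, distinct ratios $\nu_k>0$ and gains $\mu_k\in\{\mu_-,\mu_+\}$ with the following property. For any $\alpha_k>0$ there is a positive definite $H$ such that, for every $\omega\ge1$, system \eqref{eq:es} with $J=\frac12\theta^TH\theta$ has a nonempty open set of initial states $\theta(0)$ for which
\[
J(t)=\rho\,\omega t+O(1)\qquad\text{as }t\to\infty.
\]
The $\nu_k$ are rational if $\mu_+/\mu_-$ is rational.
\end{theorem}
\begin{proof}
\emph{Step 1: a rising curve on which the output can lock.} Fix $d\in(1-\mu_-/\mu_+,1)$ and define
\[
p=\frac{2\mu_-}{\mu_+-\mu_-},\qquad Z(\tau)=1+de^{\ii\tau},\qquad y_0(\tau)=-\frac{2\arg Z(\tau)}{\mu_+-\mu_-},
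\]
with principal branches. The function $y_0$ is odd and $2\pi$-periodic. Let
\begin{equation}\label{eq:F}
F(\tau,y)=\im\big(e^{\ii\tau}Z^pe^{\ii\mu_-y}-e^{\ii\tau}Z^{p+1}e^{\ii\mu_+y}\big).
\end{equation}
We have $Z^pe^{\ii\mu_-y_0}=|Z|^p$ and $Z^{p+1}e^{\ii\mu_+y_0}=|Z|^p\bar Z$. Since $e^{\ii\tau}\bar Z=e^{\ii\tau}+d$, it follows that
\begin{equation}\label{eq:zero}
F(\tau,y_0)=0,\qquad \partial_yF(\tau,y_0)=-|Z|^p\big((\mu_+-\mu_-)\cos\tau+\mu_+d\big)<0.
\end{equation}
So there is $\delta>0$ such that $\partial_yF<0$ on the tube $|y-y_0(\tau)|\le2\delta$, and $F(\tau,y_0-\delta)>0>F(\tau,y_0+\delta)$.

The binomial series of $Z^p$ and $Z^{p+1}$ have real coefficients and converge uniformly. The strict inequalities above survive a sufficiently long truncation. After division by a positive constant, the truncated function is $g_0^TS(\tau,y)$, where $g_0\in\R^n$ is a unit vector and
\[
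S_k(\tau,y)=\sin(N_k\tau+\mu_ky).
\]
The $N_k$ are positive integers, and the pairs $(N_k,\mu_k)$ are distinct. Set $\nu_k=N_k-\mu_k\rho$. These numbers are positive and distinct because $0<\mu_-\rho<\mu_+\rho<1$. They are rational if $\mu_+/\mu_-$ is. Index the channels by increasing $\nu_k$.

By compactness, there are $c_0>0$ and $r_0\in(0,1)$ such that, for $\|g-g_0\|\le r_0$, we have $g^T\partial_yS\le-c_0$ on the tube, and $g^TS(\tau,\cdot)$ has exactly one zero $y_*(\tau,g)$ there. This zero lies within $\delta$ of $y_0(\tau)$. It is smooth, and it is $2\pi$-periodic in $\tau$. It is also odd in $\tau$, by uniqueness and $S(-\tau,-y)=-S(\tau,y)$. Hence $S(\tau,y_*(\tau,g))$ is odd and has mean zero. Its primitive
\[
\Sigma(\tau,g)=\int_0^\tau S(u,y_*(u,g))\,du
\]
is therefore periodic, and $\Sigma$ and $\partial_g\Sigma$ are bounded.

\emph{Step 2: the map.} Use the coordinates $x_k=\theta_k/\sqrt{\alpha_k\nu_k}$, which do not depend on $\omega$. Write $x=Rg_0+z$ with $z\perp g_0$. For a number $\Lambda\ge1$ to be fixed below, let
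\[
J=\frac12R^2+\frac\sigma2\|z\|^2,\qquad\sigma=\frac{r_0}{\Lambda^2}.
\]
With $\tau=\omega t$, $y=J-\rho\tau$ and $g=g_0+\sigma z/R$, system \eqref{eq:es} gives
\begin{equation}\label{eq:rot}
x'=\omega^{-1/2}S(\tau,y),\qquad y'=\omega^{-1/2}R\,g^TS(\tau,y)-\rho.
\end{equation}

\emph{Step 3: the lock persists.} Put $e=y-y_*(\tau,g)$. For $\tau\ge\tau_0$, consider the region
\begin{equation}\label{eq:region}
R>0,\qquad\|z\|\le\Lambda R,\qquad|e|\le D\sqrt{\omega/\tau}.
\end{equation}
The constants $C_1$, $C_2$ and $D$ below do not depend on $\Lambda$ or $\omega$. The time $\tau_0$ is chosen last, is large, and may depend on both.

In \eqref{eq:region} we have $\|g-g_0\|\le r_0$, $|e|\le\delta$ and $J\le R^2$. Since $y$ is bounded there,
\[
R\ge\sqrt{\rho\tau/2}\ge1,\qquad \|g'\|\le\frac{\sigma\sqrt n(1+\Lambda)}{R}\le\frac{2\sqrt n}{R}.
\]
So the derivative of $y_*(\tau,g)$ along the solution is bounded, and \eqref{eq:rot} gives, for $e\ne0$,
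\[
|e|'\le-c_0\sqrt{\frac{\rho\tau}{2\omega}}\,|e|+C_1.
\]
Choose $D$ by $c_0D\sqrt{\rho/2}=C_1+1$. On the boundary $|e|=D\sqrt{\omega/\tau}$ we then have $|e|'\le-1$, while the derivative of $D\sqrt{\omega/\tau}$ exceeds $-1$ for large $\tau_0$. A solution cannot reach this boundary from inside the region.

Next, in \eqref{eq:region},
\[
\big\|\big(x-\omega^{-1/2}\Sigma(\tau,g)\big)'\big\|=\omega^{-1/2}\big\|S(\tau,y)-S(\tau,y_*)-\partial_g\Sigma\,g'\big\|\le\frac{C_2}{\sqrt\tau}.
\]
If $\|z(\tau_0)\|<1$, it follows that
\[
\|z(\tau)\|\le1+2\sup\|\Sigma\|+2C_2\sqrt\tau\le(2C_2+1)\sqrt\tau.
\]
Fix $\Lambda=1+(2C_2+1)\sqrt{2/\rho}$. This fixes $H$ independently of $\omega$, and it gives $\|z\|<\Lambda R$. So the solution never leaves \eqref{eq:region}, and $y=J-\rho\tau$ stays bounded.

The argument applies to all states at time $\tau_0$ near the point $z=0$, $R=\sqrt{2(\rho\tau_0+y_*(\tau_0,g_0))}$. The flow of \eqref{eq:es} carries this open set back to an open set at time zero.
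\end{proof}

Corollary~\ref{co:bound} and Theorem~\ref{th:div} together give a characterization.

\begin{corollary}
Let $\mathcal M\subset(0,\infty)$ be a nonempty set of admissible phase gains. The following are equivalent.
\begin{enumerate}
\item All solutions of \eqref{eq:es} are bounded for $t\ge0$, for every dimension, all distinct frequencies, all amplitudes, all gains in $\mathcal M$ and every strongly convex quadratic map.
\item The set $\mathcal M$ has exactly one element.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:ex}
When $p$ is an integer, \eqref{eq:F} needs no truncation. For $\mu_-=1$ and $\mu_+=3$ we have $p=1$, $\rho=1/4$ and $n=5$. With $d=4/5$,
\[
\nu=\tfrac14(1,3,5,7,9),\qquad(\mu_1,\dots,\mu_5)=(3,1,3,1,3),\qquad g_0\propto(-25,25,-40,20,-16)^T.
\]
On the resulting quadratic map, an open set of solutions has $J(t)=\omega t/4+O(1)$, for every $\omega\ge1$. If all five gains are set to $1$, or all to $3$, then every solution on the same map is bounded.

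The second example concerns the Newton-based law $\dot\theta_k=v_k\sin(\omega_kt+(\Gamma\hat\mu)_k\hat J)$ of \cite{Karimi}. There $\hat J$ is maximized, $\hat\mu$ is a positive vector, and $\Gamma$ estimates the inverse Hessian of $\hat J$. Take $\mu_-=1$ and $\mu_+=2$, so that $p=2$ and $n=7$. The entries of $g_0$ are positive in the channels with gain $1$ and negative in the others. Add $\pi$ to $J$ and reverse the coordinates with gain $1$. This preserves the form of \eqref{eq:es}, and the new Hessian $H$ has positive entries. Hence $\hat\mu=H(\mu_1,\dots,\mu_7)^T$ is positive. For $\hat J=-J$ and $\Gamma=-H^{-1}$, the Newton-based law coincides with \eqref{eq:es}. It therefore has diverging solutions when $\Gamma$ is held at the exact inverse Hessian.

These frequencies are distinct, but they contain arithmetic progressions and so violate the stronger nonresonance conditions of \cite{GKN,Karimi}. The diverging initial states also depend on $\omega$. The examples thus contradict neither the semiglobal result of \cite{SK} nor the local statements of \cite{Karimi}.

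\section{Conclusion}\label{sec:con}
For static maps with a Lipschitz gradient, multivariable bounded ES with a common phase gain descends above a gradient threshold at every tuning. On strongly convex maps it is therefore globally ultimately bounded. Where the gradient is large, phase locking sets the rate of descent, and this rate can be assigned under fixed rate limits without estimating the Hessian. Unequal gains can turn the same locking into unbounded ascent.

The assigned rate is that of the output in the locked region. Close to the extremum, the rate in Theorem~\ref{th:periodic} still depends on the Hessian. The constants $C$, $C_\varepsilon$ and $C_*$ have not been optimized, and our bounds on them grow rapidly with $n$. It remains open whether a nonresonance condition restores global boundedness for unequal gains, and how far the results extend to maps of superquadratic growth and to dynamic plants.

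\end{document}
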